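# A Direct Approach to the Jump Probabilities of Cancer Progression Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cancer Progression Markov Chains were introduced by Rossi, Gigante, Vitacolonna, and Piazza to model the accumulation of mutations in tumor cells. Their main theorem expresses the jump probabilities of such a chain through first passage probabilities up to any time not smaller than the height of the chain. They deduce that the exact genotype distribution at one unknown time determines the jump chain, provided that the chain has no convergences and that all its genotypes are represented. We give a shorter proof of each result, at full strength. The first follows by recognizing the formula as a single conditional probability. The second follows by comparing the growth of two cumulative frequencies, and needs neither the first result, nor first passage probabilities, nor a recursion over the graph.

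**Index Terms**—Markov Processes, Jump Chains, Identifiability, Cancer Progression.

## 1 Introduction

The cells of a tumor descend from normal cells by acquiring mutations, and different lines of descent acquire different ones. Single-cell sequencing measures how frequent each resulting genotype is when the sample is taken. It does not tell how long the process has been running. It is therefore natural to ask which features of the process can be recovered from one undated sample.

Rossi, Gigante, Vitacolonna, and Piazza [1] study this question for *Cancer Progression Markov Chains (CPMCs)*. The feature they recover is the *jump chain*, which records where a cell goes when its genotype changes. They prove two results:

- the *jump formula* [1, Theorem 1], which gives the jump probabilities of any CPMC in terms of first passage probabilities up to a time $k$ not smaller than its height;
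- the *uniqueness result* [1, Corollary 1], by which the genotype distribution at an unknown time determines the jump chain, if no genotype has two predecessors and all genotypes are represented.

In this paper we prove both directly from the definitions. The two proofs are independent of each other and invoke no outside result.

### Related work

The closest work is [1], later published as [2]. Our numbering and comparisons refer to the text of [1], whose proofs are the only ones of these two results that we know. There, Lemma 1 asserts that CPMCs are acyclic. Lemma 2 converts a sum of first passage terms into a transition probability times an expected occupation time. The jump formula is obtained by substituting this expression and cancelling the occupation time. Uniqueness is then derived from the jump formula, by computing the first passage sums inductively from the leaves to the root.

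Our proof of the jump formula uses the classical observation that the state to which a Markov chain moves is independent of the time at which it moves (see, e.g., [3]). Our proof of uniqueness follows the probability that crosses a cut. This device is also classical: Kelly [4] cuts a tree at one edge to show that a stationary Markov process on it is reversible. We claim neither idea, only their use to shorten the argument of [1].

Sums of clone frequencies over subtrees are standard in tumor phylogenetics, where they give the frequencies of mutations in a perfect phylogeny [5], [6]. Labouriau [7] exploits the single edge entering a subtree to study conditional independence among accumulated events. Here the same sums are followed through time.

## Results and Discussion

Let $jp(S,T)$ be the jump probability of an edge from genotype $S$ to genotype $T$.

The right-hand side of the jump formula is a quotient of two sums. We observe that it is the probability that the chain leaves $S$ towards $T$, given that it leaves $S$ by time $k$. If the exact time of leaving is given, this probability is $jp(S,T)$ by definition, and the formula follows (Theorem 1). Neither sum has to be evaluated, so the occupation time lemma is not needed. The original proof of this formula is itself elementary, and the saving consists of that lemma and the cancellation that follows it.

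The saving is larger for uniqueness. Let $D_k$ be the genotype distribution at time $k$ of a CPMC without convergences. Consider the total frequency of the genotypes that contain $T$, and that of the genotypes that strictly contain $S$. Both start at zero, and at every step the first grows by $jp(S,T)$ times as much as the second (Theorem 2). Hence

$$jp(S,T)=\frac{\sum_{V\supseteq T}D_k(V)}{\sum_{V\supsetneq S}D_k(V)}$$

whenever the denominator is positive. These are the values that the recursion of [1] computes. The one-step comparison replaces the whole route to them, namely Lemma 1, Lemma 2, Theorem 1, and the induction over the tree.

## Methods

### Cancer Progression Markov Chains

We follow the notation of [1]. A *genotype* is a subset of a fixed finite set of mutations.

**Definition 1** (CPMC). *A* Cancer Progression Markov Chain *$C=(\mathcal S,p)$ is a discrete time Markov chain with transition probabilities $p$ on a set $\mathcal S$ of genotypes, such that:*

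1) *$\emptyset\in\mathcal S$, and every genotype of $\mathcal S$ is reachable from $\emptyset$;*
2) *for $S\ne T$, we have $p(S,T)>0$ if and only if $S\subsetneq T$ and no genotype of $\mathcal S$ lies strictly between $S$ and $T$.*

We put no condition on the self-loop probabilities $p(S,S)$, so all the chains of [1] are covered. From now on, genotypes are elements of $\mathcal S$.

An *edge* is a pair $(S,T)$ with $S\neq T$ and $p(S,T)>0$. In this case $S$ is a *predecessor* of $T$, and we write $T\in Adj^-[S]$. The chain has *no convergences* if every genotype has at most one predecessor. The largest number of edges in a path is denoted by $height(C)$.

**Definition 2** (Jump chain). *The* jump chain *$J(C)=(\mathcal S,jp)$ is given by*

$$jp(S,T)=\frac{p(S,T)}{1-p(S,S)}$$

*for every edge $(S,T)$, and by $jp(S,S)=1$ if no edge leaves $S$. All other entries are $0$.*

We write $X(i)$ for the state of $C$ at time $i$, with $X(0)=\emptyset$. We discard the null set of runs that use a transition of probability zero, so that

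$$X(0)\subseteq X(1)\subseteq X(2)\subseteq\cdots. \tag{1}$$

The *dataset generated at time $k$* is the distribution $D_k(V)=P[X(k)=V]$.

### The Jump Formula

Let $f_i(W)$ be the event that the chain is in $W$ for the first time at time $i$. As usual, a product $P[A]\,P[B\mid A]$ stands for $P[A\wedge B]$, also when $P[A]=0$.

**Theorem 1** ([1, Theorem 1]). *Let $C$ be a CPMC, let $(S,T)$ be an edge, and let $k\ge height(C)$. Then*

$$jp(S,T)=\frac{\displaystyle\sum_{i=1}^{k}P[f_i(T)]\,P[X(i-1)=S\mid f_i(T)]}{\displaystyle\sum_{W\in Adj^-[S]}\ \sum_{i=1}^{k}P[f_i(W)]\,P[X(i-1)=S\mid f_i(W)]}. \tag{2}$$

*Proof.* By (1), there is at most one time $\tau$ with $X(\tau-1)=S\ne X(\tau)$, and the state entered at that time has not been visited before. Put $\tau=\infty$ if there is no such time. The term of (2) indexed by $W$ and $i$ is thus $P[\tau=i\wedge X(\tau)=W]$, and the quotient is

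$$P[X(\tau)=T\mid \tau\le k].$$

The condition has positive probability, since a path from $\emptyset$ ending with the edge $(S,T)$ has at most $k$ edges. For every $i$ with $P[\tau=i]>0$, Definition 2 gives

$$P[X(\tau)=T\mid\tau=i]=P[X(i)=T\mid X(i-1)=S\ne X(i)]=jp(S,T).$$

The quotient is a weighted average of these values over $i\le k$, so it equals $jp(S,T)$. □

The height is used only to ensure that $P[\tau\le k]>0$. Hence (2) holds for every $k$ at which its denominator is not zero.

### The Inference Method

We now recover $J(C)$ from $D_k$, without knowing $k$ and without using Theorem 1. We write

$$D_k(\supseteq T)=\sum_{V\supseteq T}D_k(V),\qquad D_k(\supsetneq S)=\sum_{V\supsetneq S}D_k(V).$$

#### No Convergences

**Theorem 2.** *Let $C$ be a CPMC without convergences. For every edge $(S,T)$ and every $k\ge0$,*

$$D_k(\supseteq T)=jp(S,T)\,D_k(\supsetneq S). \tag{3}$$

*Proof.* If $Z\subsetneq V$ are genotypes, then the only predecessor of $V$ contains $Z$, because a maximal genotype $Y$ with $Z\subseteq Y\subsetneq V$ is a predecessor of $V$. Taking $Z=T$, we see that the only edge entering the set $\{V: V\supseteq T\}$ from outside is $(S,T)$. Taking $Z=S$, we see that the edges entering $\{V:V\supsetneq S\}$ from outside are exactly those that leave $S$. No edge leaves either set. Therefore, for every $i\ge 0$,

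$$\begin{aligned}
D_{i+1}(\supseteq T)-D_i(\supseteq T)&=D_i(S)\,p(S,T),\\
D_{i+1}(\supsetneq S)-D_i(\supsetneq S)&=D_i(S)\,\bigl(1-p(S,S)\bigr).
\end{aligned}$$

The first increment is $jp(S,T)$ times the second. Both totals are $0$ at time $0$, since neither set contains $\emptyset$, and (3) follows. □

**Corollary 1** ([1, Corollary 1]). *Let $D_k$ be generated at an unknown time $k$ by an unknown CPMC $C$ without convergences. If $D_k(V)>0$ for every genotype $V\neq\emptyset$ of $C$, then $D_k$ determines $J(C)$.*

*Proof.* The genotypes are $\emptyset$ and the elements of the support of $D_k$, and they determine the edges by Definition 1. For each edge $(S,T)$ we have $D_k(\supsetneq S)\ge D_k(T)>0$, so (3) determines $jp(S,T)$. Definition 2 fixes the remaining entries. □

**Example 1.** *Take the genotypes $\emptyset, a, b, ac, ad$, where $ac$ abbreviates $\{a,c\}$ and so on. Let $p(\emptyset,a)=0.3$, $p(\emptyset,b)=0.2$, $p(a,ac)=0.1$, and $p(a,ad)=0.3$, with the remaining probability on the self-loops. The dataset at time $2$ is*

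| $V$ | $\emptyset$ | $a$ | $b$ | $ac$ | $ad$ |
|---|---|---|---|---|---|
| $D_2(V)$ | 0.25 | 0.33 | 0.30 | 0.03 | 0.09 |

*Equation (3) gives $jp(\emptyset,a)=0.45/0.75=3/5$ and $jp(a,ac)=0.03/0.12=1/4$. These are the true values $0.3/0.5$ and $0.1/0.4$.*

#### Convergences

Theorem 1 allows convergences, so it supports every use that [1] makes of the jump formula in that case. Equation (3), on the other hand, can fail, because a second edge may enter the set of genotypes containing $T$.

**Example 2.** *Take the genotypes $\emptyset,a,b,ab$ and give each of the four edges probability $1/2$, with the remaining probability on the self-loops. Then $D_2(a)=D_2(b)=1/4$ and $D_2(ab)=1/2$. Hence $D_2(\supseteq a)=3/4$ and $D_2(\supsetneq\emptyset)=1$, while $jp(\emptyset,a)=1/2$.*

We make no claim about the heuristic that [1] proposes for chains with convergences.

#### All Together

We have proved the following.

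1) For every CPMC, the jump formula holds whenever its denominator is not zero, and in particular for $k\ge height(C)$.
2) For a CPMC without convergences, the linear identity (3) holds on every edge at every time.
3) If, moreover, every genotype other than $\emptyset$ has positive frequency in $D_k$, then $D_k$ alone determines the jump chain.
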